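\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Sub}{\textsf{Subtract}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sd}{SD}

\title{Nonnegative unbiased estimation with\\ bounded relative standard deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output $X$ of a Monte Carlo algorithm for a count or a partition function typically comes with a good bound $c$ on its relative standard deviation, and an exponentially large bound $B$ on $|X|$, in units where the mean $\mu$ is at least 1. Pseudo-marginal methods call for nonnegative unbiased estimates of quantities such as $1/\mu$. The usual debiasing methods can return negative values, and the known general ways of avoiding this sign problem need at least order $B$ samples. We show that the optimal expected number of samples for a nonnegative unbiased estimate of $1/\mu$ with a given relative standard deviation $\epsilon$ is $(1+o(1))\pi^{-1}c^2\epsilon^{-2}\ln^2B$ as $B\to\infty$. The same number is necessary and sufficient to turn a signed unbiased estimate into a nonnegative one. More generally, we find the optimal constant for smooth functions of the mean, and a single algorithm attains it at each fixed distribution.
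\end{abstract}

\section{Introduction}

Consider a simulation that produces independent identically distributed (iid) copies of a random variable $X$, whose mean $\mu$ is unknown and whose standard deviation is known to be at most $c\mu$. Algorithms for counting DNF solutions~\cite{karpluby} and for partition functions~\cite{huber2015} are built from such simulations. Refining the method of Catoni~\cite{catoni}, Huber~\cite{huber2019} showed that for $X\geq0$,
\[
\ceil{2(c^2\epsilon^{-2}+1)(1-\epsilon^2)^{-1}\ln(2/\delta)}
\]
draws give relative error at most $\epsilon$ with probability at least $1-\delta$. The leading constant is optimal. See~\cite{leevaliant,vanparys} for later work on optimal constants of this kind.

The input to that result has three properties: it is unbiased, it is nonnegative, and its relative standard deviation is bounded. When one algorithm feeds another, the \emph{output} needs these properties too. They survive sums and products of independent estimates, but not quotients or differences. For example, if a likelihood contains an intractable normalizing constant $\mu$, then the pseudo-marginal algorithm~\cite{andrieuroberts} can target the exact posterior once it has a nonnegative unbiased estimate of $1/\mu$. Simulation supplies such an estimate only for $\mu$. This paper determines the cost of restoring all three properties. As in~\cite{huber2019}, only draws from $X$ are counted.

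For $c>0$ and $B\geq2$, let $\mathcal P(c,B)$ be the set of distributions with
\[
\mu=\bbE[X]\geq1,\qquad \sd(X)\leq c\mu,\qquad |X|\leq B.
\]
Write $c_X=\sd(X)/\mu$ for the actual relative standard deviation. In applications $c$ is constant or polynomial in the problem size, while $B$ is exponential.

For $L\geq1$, let $\mathcal F(L)$ be the set of $C^2$ functions $f:(0,\infty)\to(0,\infty)$ with $x|f'(x)|\leq Lf(x)$ and $x^2|f''(x)|\leq Lf(x)$. Set
\[
\alpha(x)=xf'(x)/f(x).
\]
Every power $f(x)=x^\alpha$ belongs to some $\mathcal F(L)$. The main cases are $f(x)=1/x$, and $f(x)=x$ with $X$ taking both signs.

\begin{definition}
A randomized algorithm is an \emph{$\epsilon$-nonnegative unbiased scheme} ($\epsilon$-nus) for $f$ on a set of distributions if, for each distribution in the set, it stops with probability 1 after a random number $N$ of draws and returns $W$ with
\[
W\geq0,\qquad \bbE[W]=f(\mu),\qquad \sd(W)\leq\epsilon f(\mu).
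\]
\end{definition}

The standard way to estimate $f(\mu)$ without bias is to truncate a series at random~\cite{mcleish,rheeglynn,blanchetglynn,lyne,weimurray,chopin}. The result can be negative, which is the \emph{sign problem} of~\cite{lyne}. Jacob and Thiery~\cite{jacobthiery} proved that without further information this cannot be avoided, either for $f(x)=x$ with signed $X$ or for $f(x)=1/x$ with positive $X$.

For bounded $X$, nonnegative unbiased estimates do exist. They come from Bernoulli factories~\cite{keaneobrien} or from series with positive terms; see \cite[Section 3.2]{jacobthiery} and \cite[Appendix C]{leedoucet}. These methods make no use of $c$. We will see in Section~\ref{SEC:lower} that an $\epsilon$-nus for $x$ or $1/x$ that does not use $c$ needs at least $(B-1)/8$ draws on average in the worst case, even for $\epsilon=1$.

Our main result is that knowing $c$ reduces this from $B$ to $\ln^2B$. Write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$.

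\begin{theorem}\label{THM:upper}
Fix $c$ and $L$. For every $B\geq2$, $\epsilon\in(0,1]$ and $f\in\mathcal F(L)$, there is an $\epsilon$-nus for $f$ on $\mathcal P(c,B)$ with
\[
\bbE[N]\leq\frac1{\epsilon^2}\left[\frac{\alpha(\mu)^2c^2}{\pi}\ln_+^2\left(\frac{\epsilon^2B}{\mu}\right)+o(\ln^2B)\right]
\]
as $B\to\infty$, uniformly in $\epsilon$, $f$ and the distribution. On any family of distributions for which $(X/\mu)^2$ is uniformly integrable, the same scheme satisfies this bound with $c^2-c_X^2$ in place of $c^2$.
\end{theorem}

The leading term cannot be improved.

\begin{theorem}\label{THM:lower}
Fix $c$ and $L$. For $\epsilon\in(0,1]$ and $f\in\mathcal F(L)$, every $\epsilon$-nus for $f$ on $\mathcal P(c,B)$ satisfies
\[
\bbE[N]\geq\frac1{\epsilon^2}\left[\frac{\alpha(\mu)^2(c^2-c_X^2)}{\pi}\ln_+^2\left(\frac{\epsilon^2B}{\mu}\right)-O(\ln B\ln\ln B)\right]
\]
at every distribution in $\mathcal P(c,B)$ with $\mu\geq2$. The implied constant depends only on $c$ and $L$. If $\alpha(\mu)<0$, then $\mu\geq2$ is not needed, and the bound remains true when $\mathcal P(c,B)$ is restricted to nonnegative $X$.
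\end{theorem}

So for fixed $\epsilon$, and $f(x)=x$ or $1/x$, the optimal worst case cost is
\[
(1+o(1))\,\frac{c^2\ln^2B}{\pi\epsilon^2}.
\]
At a fixed distribution the constant involves $c^2-c_X^2$, the part of the variance bound that $X$ does \emph{not} use. The reason is that the samples are spent looking for rare values that the bound allows but that have not been seen. Letting $B\to\infty$ in Theorem~\ref{THM:lower} also shows that the bound $c$ alone is not enough for finite expected cost.

Theorem~\ref{THM:upper} has a nonasymptotic form, which extends to unbounded input.

\begin{corollary}\label{COR:main}
Let $c>0$, $B\geq2$ and $\epsilon\in(0,1]$.
\begin{enumerate}
\item Every $f\in\mathcal F(L)$ has an $\epsilon$-nus on $\mathcal P(c,B)$ with $\bbE[N]\leq K_L(1+c^2)\epsilon^{-2}\ln^2B$, where $K_L$ depends only on $L$.
\item For $f(x)=x$, the condition $|X|\leq B$ can be weakened to $\bbE|X|^p\leq B^p$ for any $p>2$. The constant then depends only on $p$.
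\end{enumerate}
\end{corollary}

For instance, let $\mu=\sum_{x\in\{0,1\}^n}\exp(\beta H(x))$, where $\beta\geq0$ and $0\leq H\leq M$. Annealed importance sampling~\cite{neal} gives an unbiased $X$ with $0\leq X\leq2^ne^{\beta M}$. Whenever a bound $c$ is available for this $X$, on average $O((1+c^2)(n+\beta M)^2)$ draws give a nonnegative unbiased estimate of $1/\mu$ with relative standard deviation at most 1. No perfect sampler for the model is needed.

Several ideas below are borrowed. Splitting by scale and allocating effort between scales is the multilevel method~\cite{giles,mcleish,rheeglynn}, and the differences used for nonlinear $f$ are those of Blanchet and Glynn~\cite{blanchetglynn}. The lower bound starts from the coupling of Jacob and Thiery~\cite{jacobthiery}. The sharp constant comes from integrating that coupling over all scales, and from a matching construction based on waiting times.

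Section~\ref{SEC:subtract} shows how to subtract a mean from a constant without going below zero. Section~\ref{SEC:estimator} builds the estimator and proves Theorem~\ref{THM:upper} and Corollary~\ref{COR:main}. Section~\ref{SEC:lower} proves the lower bounds.

\section{Subtraction}\label{SEC:subtract}

Given draws of $Y\geq0$ and a constant $b>\bbE[Y]$, we want a nonnegative estimate with mean $b-\bbE[Y]$. The \emph{cost} of a procedure is its expected number of draws. Every call to a procedure uses fresh draws. Costs of nested procedures multiply, by Wald's identity.

\subsection{Bounded variables}

For bounded $Y$, this is the problem solved by linear Bernoulli factories~\cite{nacuperes,huber2016}. We need a version that stays unbiased when the assumed bound on $\bbE[Y]$ is false, because that bound will come from a pilot run. We use the classical device of conditioning the first draw on the data at a stopping time~\cite{girshick,blackwell}.

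Suppose $0\leq Y\leq h$. The procedure \Sub{} has parameters $h>0$, $b>0$, $\gamma\in(0,1/2]$ and $\delta\in[0,1)$. Set
\[
u=(1-\gamma/2)b,\qquad M=\ceil{h/u},\qquad k=\ceil{2M/\gamma},\qquad t=48\gamma^{-2}\max\{1,h/b\},
\]
and $n=\ceil{t\ln(e/\delta)}$, with $n=\infty$ if $\delta=0$.

\begin{enumerate}
\item For $i=1,2,\ldots$, draw $Y_i$ and round $Y_i/u$ at random to an adjacent integer $D_i$, so that $\bbE[D_i\mid Y_i]=Y_i/u$.
\item Let $\tau$ be the first $j$ with $\sum_{i\leq j}(1-D_i)=k$. Stop after $\min\{\tau,n\}$ draws.
\item Return $T=b-u\hat\rho$, where
\[
\hat\rho=\frac{\sum_{i\leq\tau}D_i(k-1+D_i)}{k(\tau-1)}\quad\text{if }\tau\leq n,\qquad\hat\rho=D_1\quad\text{otherwise.}
\]
\end{enumerate}

\begin{lemma}\label{LEM:sub}
The output of \Sub{} lies in $[-h,b]$.
\begin{enumerate}
\item If $\delta>0$, then $\bbE[T]=b-\bbE[Y]$ for every distribution of $Y$ on $[0,h]$.
\item If $\bbE[Y]\leq(1-\gamma)b$, then for every $\delta\in[0,1)$ the cost is at most $t$, $\bbE[T]=b-\bbE[Y]$, and $\bbP(T<0)\leq\delta$.
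\end{enumerate}
\end{lemma}

\begin{proof}
We use the cycle lemma (\cite{dvoretzky}; see \cite[Section 6.1]{pitman}). It says that if $j$ integers, each at most 1, have sum $k\geq1$, then for exactly $k$ of their $j$ cyclic shifts the partial sums first reach $k$ at step $j$.

Condition on the multiset $\{d_1,\ldots,d_j\}$ of the first $j$ values $D_i$, and suppose $\sum_i(1-d_i)=k$. Their order is uniform, so $\tau=j$ with probability $k/j$. Given also that $D_1=d$, the other $j-1$ steps must first reach $k-1+d\geq1$ at their end, which has probability $(k-1+d)/(j-1)$. Therefore the conditional mean of $D_1\ind(\tau=j)$ is
\[
\frac1j\sum_{i=1}^jd_i\frac{k-1+d_i}{j-1}=\frac kj\cdot\frac{\sum_id_i(k-1+d_i)}{k(j-1)}.
\]
This shows $\bbE[\hat\rho\ind(\tau=j)]=\bbE[D_1\ind(\tau=j)]$ for $j\leq n$. Hence $\bbE[\hat\rho]=\bbE[Y]/u$ whenever the procedure stops with probability 1.

If $\tau\leq n$, then $\sum_{i\leq\tau}D_i=\tau-k$ and $D_i\leq M$. So $0\leq\hat\rho\leq1+M/k\leq1+\gamma/2$, and $0\leq T\leq b$. Otherwise $0\leq uD_1\leq h+b$, and $-h\leq T\leq b$.

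Now suppose $\bbE[Y]\leq(1-\gamma)b$, so that $\bbE[D_1]\leq1-\gamma/2$. The walk cannot jump over $k$. Since $k\leq3M/\gamma$ and $M\leq3\max\{1,h/b\}$, Wald's identity gives $\bbE[\tau]\leq2k/\gamma\leq t$. For $\lambda=\gamma/(4M)$, the inequality $e^x\leq1+x+x^2$ on $[0,1]$ gives
\[
\bbE[e^{\lambda D_1}]\leq1+\lambda(1-\gamma/2)(1+\gamma/4)\leq e^{\lambda(1-\gamma/4)}.
\]
For finite $n$, the event $\tau>n$ implies $\sum_{i\leq n}D_i>n-k$. By Markov's inequality its probability is at most $\exp(\lambda k-n\lambda\gamma/4)\leq e^{1-n/t}\leq\delta$.
\end{proof}

\subsection{Variables with more than two moments}

Expensive procedures should be run rarely. To run a procedure with output $T$ \emph{at rate $r>0$}, make a Poisson($r$) number of calls, add the outputs, and divide by $r$. Write $[T]_r$ for the result. Then
\begin{equation}\label{EQN:rate}
\bbE\big[[T]_r\big]=\bbE[T],\qquad\var([T]_r)=\bbE[T^2]/r,\qquad\bbP([T]_r<0)\leq r\bbP(T<0),
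\end{equation}
and the cost is $r$ times the cost of one call.

\begin{lemma}\label{LEM:moment}
Let $q>2$ and $\theta,r>0$. There is a procedure that, for every $Y\geq0$ with $\bbE[Y^q]\leq\theta^q$, returns $T\geq0$ with
\[
\bbE[T]=2^{q+1}\theta-\bbE[Y],\qquad\var(T)\leq K_q\theta^2/r,
\]
at cost at most $K_qr$. Here $K_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Scale so that $\theta=1$. Let $Y_0=Y\ind(Y\leq1)$, and $Y_j=Y\ind(2^{j-1}<Y\leq2^j)$ for $j\geq1$. Then $\bbE[Y_j]\leq b_j/2$, where $b_j=2^{q-j(q-1)}$ and $\sum_jb_j\leq2^{q+1}$.

Apply \Sub{} to $Y_j$ with $h=2^j$, $b=b_j$, $\gamma=1/2$ and $\delta=0$. It returns $T_j\in[0,b_j]$ at cost at most $192\cdot2^{jq}$. With $r_j=r2^{-j(3q/2-1)}$, let
\[
T=2^{q+1}-\sum_jb_j+\sum_j[T_j]_{r_j}.
\]
The rates are summable, so only finitely many calls are made. Term $j$ has variance at most $4^qr^{-1}2^{-j(q/2-1)}$ and cost at most $192r2^{-j(q/2-1)}$. Both are summable.
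\end{proof}

\subsection{Variables with two moments}

When $q=2$, every scale contributes equally to the two sums above. This is the source of the factor $\ln^2B$. To get the best constant, we treat many scales at once.

If $\bbE[Y^2]\leq v$ and $p=\bbP(Y>0)$, then $\bbE[Y]\leq\sqrt{vp}$. The plan is to subtract slightly more than this upper bound, and then add back the excess. We use the series behind the Bernoulli factory for the square root (see~\cite{mendo}),
\[
\sqrt p=\sum_{k\geq1}w_k\big(1-(1-p)^k\big),\qquad w_k=\frac{1}{2k-1}\binom{2k}{k}4^{-k}.
\]
Here $\sum_{k>n}w_k=\binom{2n}n4^{-n}$, which lies between $1/(2n)$ and $(\pi n)^{-1/2}$. So for real $x\geq1$,
\begin{equation}\label{EQN:w}
\frac1{4k^2}\leq w_k\leq\frac1{(2k-1)\sqrt{\pi k}},\qquad\sum_{k>x}w_k\leq\frac1{\sqrt x},\qquad\sum_{k\leq x}kw_k\leq2\sqrt x.
\end{equation}

Let $\eta\in(0,1/8]$, $A\geq2$, $v>0$ and $a\geq\sqrt v/\eta$. Suppose $Y$ takes values in $\{0\}\cup(a,Aa]$. Set
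\[
s=\frac{\sqrt v}{1-4\eta},\qquad k_-=\frac{\eta^2a^2}v,\qquad k_+=\frac{A^2a^2}{\eta^2v},\qquad I=\{k\in\mathbb Z:k_-<k\leq k_+\}.
\]
Since $k_-\geq1$, comparison with an integral gives $\sum_{k\in I}(2k-1)^{-1}\leq\frac13+\frac12\ln(2k_+/k_-)$. Therefore
\begin{equation}\label{EQN:block}
\sum_{k\in I}w_k\leq\frac{\sqrt v}{\eta a},\qquad\sum_{k\in I}w_k\sqrt k\leq\frac{1+\ln(A/\eta^2)}{\sqrt\pi}.
\end{equation}

When $p>0$, draw from $Y$ until a positive value $Y^*$ appears, and let $G$ be the number of draws used. Define
\[
H=s\sum_{k\in I}w_k\min\{G,k\}.
\]
By~\eqref{EQN:w}, $0\leq H\leq2s\sqrt{k_+}\leq4Aa/\eta$. The next lemma says that, on average, the wait for a rare value pays for its size.

\begin{lemma}\label{LEM:wait}
If $p>0$ and $\bbE[Y^2]\leq v$, then $\bbE[H-Y^*]\geq\eta a$.
\end{lemma}

\begin{proof}
Let $F(x)=\sum_{k\in I}w_k(1-(1-x)^k)$. Then $p\bbE[H]=sF(p)$ and $p\bbE[Y^*]=\bbE[Y]$. Put $p_*=v/(Aa)^2$. For $p_*\leq x\leq v/a^2$, \eqref{EQN:w} gives
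\[
F(x)\geq\sqrt x-2x\sqrt{k_-}-1/\sqrt{k_+}\geq(1-3\eta)\sqrt x,
\]
and so $sF(x)\geq(1+\eta)\sqrt{vx}$.

Note that $p\leq v/a^2$. If $p\geq p_*$, then $sF(p)\geq(1+\eta)\bbE[Y]$ by Cauchy--Schwarz. If $p<p_*$, then since $F$ is concave with $F(0)=0$,
\[
sF(p)\geq(p/p_*)sF(p_*)\geq(1+\eta)pAa\geq(1+\eta)\bbE[Y].
\]
In both cases $\bbE[H]\geq(1+\eta)\bbE[Y^*]$, and $Y^*>a$.
\end{proof}

This leads to two kinds of procedures.
\begin{itemize}
\item $C_k$: take $k$ draws of $Y$. Return $sw_k$ if all are zero, and 0 otherwise.
\item $R$: take one draw of $Y$, and return 0 if it is zero. Otherwise let $b=4Aa/\eta$, and return the output of \Sub{} applied to copies of $b-H+Y^*$, with $h=2b$, $\gamma=\eta^2/(4A)$ and a given $\delta>0$.
\end{itemize}

\begin{lemma}\label{LEM:block}
Let $t=96(4A/\eta^2)^2$. For every distribution of $Y$ on $\{0\}\cup(a,Aa]$,
\[
\sum_{k\in I}\bbE[C_k]+\bbE[R]=s\sum_{k\in I}w_k-\bbE[Y],\qquad\bbE[R^2]\leq64A^2\eta^{-2}\bbE[Y^2],
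\]
and $R$ costs at most $1+\ceil{t\ln(e/\delta)}$. If $\bbE[Y^2]\leq v$, then $R$ costs at most $1+t$ and $\bbP(R<0)\leq\delta$.
\end{lemma}

\begin{proof}
The case $p=0$ is immediate. Otherwise $\bbE[C_k]=sw_k(1-p)^k$, and the first part of Lemma~\ref{LEM:sub} gives $\bbE[R]=p\bbE[H-Y^*]=sF(p)-\bbE[Y]$. Adding gives the identity. Next, $\bbE[R^2]\leq4b^2p$ and $pa^2\leq\bbE[Y^2]$.

Each input to \Sub{} costs $1/p$, but \Sub{} is called only with probability $p$, so these factors cancel. If $\bbE[Y^2]\leq v$, then by Lemma~\ref{LEM:wait} the input has mean at most $b-\eta a=(1-\gamma)b$, and the second part of Lemma~\ref{LEM:sub} applies.
\end{proof}

\section{The estimator}\label{SEC:estimator}

We expand $f$ around a pilot estimate $m$ of $\mu$ and estimate each term. A pilot can be wrong, a difficulty also noted in \cite[Section 3.1]{chopin}. So we first build an estimate $U$ that is unbiased whatever the pilot does, and whose negative part is tiny. Lemma~\ref{LEM:moment} then removes the negative part.

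Let $\eta\in(0,1/8]$ be small and $\kappa$ be large in terms of $c$ and $L$. The letter $K$, with or without a numerical subscript, denotes a positive constant that depends only on $c$ and $L$, and in particular not on $\eta$ or $\kappa$. An unsubscripted $K$ may change from line to line. Constants $K_\eta$ may depend on all four parameters, and $B$ is taken large in terms of all four. Set
\[
\ell=\ln B,\qquad A=\eta^{-1/\eta},\qquad\delta=B^{-\kappa},\qquad\theta=B^{-L-2}.
\]
Fix $r\in[1,2B]$, which will be about $\epsilon^{-2}$.

The definition of $\mathcal F(L)$ gives $f(y)/f(x)\leq\max\{y/x,x/y\}^L$ and $x|\alpha'(x)|\leq2L+L^2$. Scale $f$ so that $f(1)=1$. Then $B^{-L}\leq f\leq B^L$ on $[1,B]$.

\subsection{Reducing to a finite average}

For a function $g$, let
\[
\Delta_n(g)=g\left(\frac{S_n+S_n'}2\right)-\frac{g(S_n)+g(S_n')}2,
\]
where $S_n$ and $S_n'$ are independent averages of $n$ draws of $X$. This has cost $2n$ and mean $\bbE[g(S_{2n})]-\bbE[g(S_n)]$. If $g'$ has Lipschitz constant $M$, then
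\begin{equation}\label{EQN:delta}
|\Delta_n(g)|\leq M(S_n-S_n')^2/8.
\end{equation}

Let $\bar f$ equal $f$ on $[1/2,\infty)$, and continue it to the left along its tangent line. On $[-B,B]$, both $|\bar f|$ and the Lipschitz constant of $\bar f'$ are at most $B^K$. By~\eqref{EQN:delta} and Hoeffding's inequality, $\|\Delta_n(\bar f)\|_3\leq B^K/n$.

For a power of two $n_*$, let
\[
U_0=\sum_{n=n_*,2n_*,4n_*,\ldots}n^{5/4}\xi_n\Delta_n(\bar f),
\]
where the $\xi_n$ are independent Bernoulli variables with means $n^{-5/4}$. Only terms with $\xi_n=1$ are evaluated, so the cost is at most $K$. Term $n$ has $L^3$ norm at most $B^Kn^{-1/6}$. We can therefore fix $n_*$ with $B^3\leq n_*\leq B^K$ such that
\begin{equation}\label{EQN:U0}
\|U_0\|_3\leq\theta/2,\qquad\bbE[U_0]=f(\mu)-\bbE[\bar f(S_{n_*})].
\end{equation}
The second statement follows by telescoping and bounded convergence. It remains to estimate $\bbE[\bar f(S_{n_*})]$.

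\subsection{The pilot}

Let $m$ be the median of $\ceil{8\ln(1/\delta)}$ averages of $\ceil{16c^2\eta^{-2}}$ draws each~\cite{jvv}, moved to the nearest point of $[1,B]$. By the inequalities of Chebyshev and Hoeffding, $|\mu/m-1|\leq\eta$ with probability at least $1-\delta$. Set
\[
V=\alpha(m)(X/m-1),\qquad\text{so that}\quad|V|\leq2LB/m.
\]
Let $\hat\sigma^2$ be the average of $\ceil{A^4\eta^{-2}\ln(2/\delta)}$ copies of $V^2\ind(|V|\leq A)$. Given $m$, it is within $\eta$ of its mean with probability at least $1-\delta$.

Call the pilot $(m,\hat\sigma^2)$ \emph{good} if both estimates are this accurate. The pilot costs at most $K_\eta\ell$, and it is good with probability at least $1-2\delta$. Until Section~\ref{SEC:sign}, all means, variances, probabilities and costs are conditional on the pilot.

With $K_1=L^2(3c^2+1)$, a good pilot has
\[
|\bbE[V]|\leq L\eta,\qquad|\bbE[V^2]-\alpha(m)^2c_X^2|\leq K_1\eta.
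\]
Our estimate of the unused variance is
\[
v=(\alpha(m)^2c^2-\hat\sigma^2)_++(K_1+1)\eta.
\]
Every pilot has $\eta\leq v\leq K$. A good pilot also has $|\alpha(m)-\alpha(\mu)|\leq K\eta$ and $|V|\leq\zeta$, where $\zeta=L(1+2|X|/\mu)$. Splitting $\bbE[V^2]$ at $|V|=A$ then gives
\begin{equation}\label{EQN:v}
\bbE[V^2\ind(|V|>A)]\leq v\leq v_*+K\eta,
\end{equation}
where
\begin{equation}\label{EQN:vstar}
v_*=\min\left\{\alpha(\mu)^2c^2,\ \alpha(\mu)^2(c^2-c_X^2)+\bbE[\zeta^2\ind(\zeta>A)]\right\}.
\end{equation}

\subsection{The linear term}

Let $a_j=rA^j$, and let $J$ be the number of $j\geq1$ with $a_j<2LB/m$. Then
\[
V=V_0-\sum_{j=1}^JY_j,\qquad V_0=V\ind(V\geq-a_1),\qquad Y_j=-V\ind(a_j<-V\leq Aa_j).
\]
For small $\eta$ we have $a_j\geq A\geq\sqrt v/\eta$. So Lemma~\ref{LEM:block} applies to $Y_j$ with $a=a_j$. Write $I_j$, $C_{j,k}$ and $R_j$ for its index set and procedures. Set
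\[
\Lambda=s\sum_{j=1}^J\sum_{k\in I_j}w_k\sqrt k,\qquad r_k=\frac{r\Lambda sw_k}{\sqrt k}.
\]
Let $\bar V_0$ be the average of $\ceil{r\ell^{3/2}}$ copies of $V_0$, and define
\[
U_1=\bar V_0+\sum_{j=1}^J\left([R_j]_{r\sqrt\ell}+\sum_{k\in I_j}\big([C_{j,k}]_{r_k}-sw_k\big)\right).
\]

\begin{lemma}\label{LEM:linear}
For every pilot, $\bbE[U_1]=\bbE[V]$. For a good pilot,
\[
\var(U_1)\leq(1+\eta)/r,\qquad\bbP(U_1<-K\eta)\leq B^K\delta,
\]
and the cost of $U_1$ is at most $r\left[\pi^{-1}v_*\ln_+^2(B/(r\mu))+K\eta\ell^2\right]$.
\end{lemma}

\begin{proof}
The mean follows from Lemma~\ref{LEM:block}. Suppose the pilot is good. Then $\sum_j\bbE[Y_j^2]\leq v$ by~\eqref{EQN:v}.

By~\eqref{EQN:rate}, the terms $C_{j,k}$ have total variance at most $\sum_{j,k}s^2w_k^2/r_k\leq1/r$, and total cost $\sum_{j,k}kr_k=r\Lambda^2$. We have $J\ln A\leq\ln_+(2LB/(rm))$, and the choice of $A$ gives $1+\ln(A/\eta^2)\leq(1+3\eta)\ln A$. So by~\eqref{EQN:block},
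\[
\Lambda\leq\frac{1+3\eta}{1-4\eta}\sqrt{\frac v\pi}\,\ln_+\left(\frac{2LB}{rm}\right).
\]
With~\eqref{EQN:v}, this gives $\Lambda^2\leq\pi^{-1}v_*\ln_+^2(B/(r\mu))+K\eta\ell^2$.

By Lemma~\ref{LEM:block}, the terms $R_j$ and $\bar V_0$ have total variance at most $K_\eta/(r\sqrt\ell)$ and total cost at most $K_\eta r\ell^{3/2}$. For large $B$ these are at most $\eta/r$ and $\eta r\ell^2$.

It remains to bound $U_1$ from below. The $C_{j,k}$ are nonnegative. Some call to an $R_j$ is negative with probability at most $Jr\sqrt\ell\,\delta$. By~\eqref{EQN:block}, the subtracted constants add up to at most $K/(\eta A)\leq K\eta$. Finally, $\bbE[V_0]\geq\bbE[V]\geq-L\eta$, $\bbE[V_0^2]\leq K$ and $V_0\geq-rA$. The one-sided Bernstein inequality \cite[Section 2.7]{blm} gives
\[
\bbP(\bar V_0<\bbE[V_0]-\eta)\leq\exp\left(-\frac{r\ell^{3/2}\eta^2}{2(K+rA\eta/3)}\right)\leq\delta.\qedhere
\]
\end{proof}

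\subsection{The nonlinear term}

Fix a smooth function $\chi$ that equals 1 on $[-2,2]$ and vanishes outside $[-4,4]$. Writing $y=x/m-1$, let
\[
g(x)=\chi(y/\eta)\left[\frac{f(x)}{f(m)}-1-\alpha(m)y\right],
\]
with $g(x)=0$ when $|y|>4\eta$. As a function of $y$, the bracket and its first derivative vanish at 0, and its second derivative is at most $K$ in size for $|y|\leq1/2$. Hence
\[
|g|\leq K_2\eta^2,\qquad|g''|\leq K/m^2.
\]
Write $\Delta_n=\Delta_n(g)$. Then $|\Delta_n|\leq2K_2\eta^2$, and for a good pilot \eqref{EQN:delta} gives $\bbE|\Delta_n|\leq K_3/n$.

Let $T_n$ be the output of \Sub{} applied to $(-\Delta_n)_+$, with $h=2K_2\eta^2$, $b=b_n=2K_3/n$, $\gamma=1/2$ and the present $\delta$. Let $n_0$ be the least power of two that is at least $\eta^{-2}$, and let $\bar g$ be the average of $\ceil r$ copies of $g(S_{n_0})$. Define
\[
U_2=\bar g+\sum_{n=n_0,2n_0,\ldots,n_*/2}\Big([(\Delta_n)_+]_{r\eta\ell/n}+[T_n]_{r\ell/(\eta n^2)}-b_n\Big).
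\]

\begin{lemma}\label{LEM:nonlinear}
For every pilot, $\bbE[U_2]=\bbE[g(S_{n_*})]$. For a good pilot, $\var(U_2)\leq K\eta/r$, $\bbP(U_2<-K\eta)\leq B^K\delta$, and the cost of $U_2$ is at most $K\eta r\ell^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{LEM:sub}, term $n$ has mean $\bbE[\Delta_n]$, and these means telescope.

Suppose the pilot is good. One copy of $(\Delta_n)_+$ has cost $2n$ and second moment at most $K\eta^2/n$. The second part of Lemma~\ref{LEM:sub} applies to $T_n$, and $t\leq K\eta^2n$ because $n\geq\eta^{-2}$. So $T_n$ costs at most $K\eta^2n^2$ draws of $X$. Also $\bbE[T_n^2]\leq b_n^2+K\delta\leq K/n^2$, once $\kappa$ is large enough that $\delta\leq n_*^{-2}$.

By~\eqref{EQN:rate}, term $n$ therefore has variance at most $K\eta/(r\ell)$ and cost at most $K\eta r\ell$. There are at most $K\ell$ terms. The average $\bar g$ adds variance at most $K\eta^4/r$ and cost at most $K_\eta r$.

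The total rate of the calls to \Sub{} is at most $B^K$. If none of them is negative, then $U_2\geq-K_2\eta^2-\sum_nb_n\geq-K\eta^2$.
\end{proof}

One more term accounts for the cutoff $\chi$. From one average $S=S_{n_*}$, form
\[
E=\bar f(S)-f(m)\big[1+\alpha(m)(S/m-1)+g(S)\big],\qquad U_3=[E]_{1/n_*}.
\]
The cost of $U_3$ is 1. We have $|E|\leq B^K$, and $E=0$ when $|S/m-1|\leq2\eta$. For a good pilot, Hoeffding's inequality and $n_*\geq B^3$ give
\begin{equation}\label{EQN:E}
\bbP(E\neq0)\leq\bbP(|S-\mu|>\eta)\leq2e^{-B\eta^2/2}\leq\delta.
\end{equation}

\subsection{Removing the sign}\label{SEC:sign}

Put the terms together as
\[
U'=f(m)(1+U_1+U_2)+U_3,\qquad U=U_0+U'.
\]

\begin{lemma}\label{LEM:U}
For a suitable $\kappa$ depending only on $c$ and $L$,
\[
\bbE[U]=f(\mu),\qquad\var(U)\leq(1+K\eta)f(\mu)^2/r,\qquad\|(16\theta-U)_+\|_3\leq\theta,
\]
and the cost of $U$ is at most
\begin{equation}\label{EQN:cost}
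r\left[\pi^{-1}v_*\ln_+^2(B/(r\mu))+K\eta\ell^2\right].
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas~\ref{LEM:linear} and~\ref{LEM:nonlinear} and the definition of $E$, the conditional mean of $U'$ is $\bbE[\bar f(S_{n_*})]$ for every pilot. With~\eqref{EQN:U0}, this gives $\bbE[U]=f(\mu)$. It also shows that $\var(U')$ is the average of the conditional variances.

We need crude bounds that hold for every pilot. Since $\eta\leq v\leq K$, each $k\in I_j$ is at most $B^3$. By~\eqref{EQN:w}, every rate used in $U'$ then lies in $[B^{-K},B^K]$. There are at most $B^K$ terms, and each call has output and cost at most $B^K$ in size. For calls to \Sub{}, the cost bound comes from the cutoff $\ceil{t\ln(e/\delta)}$. So each term is bounded by $B^K$, or by $B^K$ times a Poisson variable with mean at most $B^K$. Hence for every pilot, the conditional $L^6$ norm and the conditional cost of $U'$ are at most $B^K$.

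A good pilot has $f(m)\leq(1+K\eta)f(\mu)$, and a bad pilot has probability at most $2\delta$. Lemmas~\ref{LEM:linear} and~\ref{LEM:nonlinear} with~\eqref{EQN:U0} and~\eqref{EQN:E} now give
\[
\var(U)\leq(1+K\eta)f(\mu)^2/r+B^K\delta+\theta^2.
\]
They also bound the cost by~\eqref{EQN:cost} plus $B^K\delta$. For small $\eta$ and large $B$ we have $(1-K\eta)f(m)\geq B^{-L}/2\geq16\theta$, so they further give $\bbP(U'<16\theta)\leq B^K\delta$. By H\"older's inequality,
\[
\|(16\theta-U)_+\|_3\leq\|U_0\|_3+\|16\theta-U'\|_6\,\bbP(U'<16\theta)^{1/6}\leq\theta/2+B^K\delta^{1/6}.
\]
None of these exponents $K$ depends on $\kappa$. Choose $\kappa$ so that $B^K\delta^{1/6}\leq\theta^2$ for all of them. Since $\theta^2\leq f(\mu)^2B^{-4}$ and $r\leq2B$, the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:upper}]
Apply Lemma~\ref{LEM:moment}, with $q=3$ and rate parameter $1/B$, to $Y=(16\theta-U)_+$. Each draw of $Y$ uses a new copy of $U$ with its own pilot. This gives $T\geq0$ with $\bbE[T]=16\theta-\bbE[Y]$. With one more independent copy of $U$, return
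\[
W=(U-16\theta)_++T.
\]
Then $W\geq0$ and $\bbE[W]=\bbE[U]=f(\mu)$. A 1-Lipschitz map does not increase variance, so
\[
\var(W)\leq\var(U)+K\theta^2B\leq(1+K_4\eta)f(\mu)^2/r.
\]
The cost is at most $1+K/B$ times that of $U$, so it still has the form~\eqref{EQN:cost}.

Let $r_0=(1+K_4\eta)\epsilon^{-2}$. If $r_0\leq2B$, take $r=r_0$. Otherwise average $\lfloor r_0/B\rfloor$ independent copies of $W$, each with $r=r_0/\lfloor r_0/B\rfloor\in[B,2B]$. In that case the $\ln_+$ term in~\eqref{EQN:cost} is zero. Either way we have an $\epsilon$-nus with
\[
\bbE[N]\leq\epsilon^{-2}\left[\pi^{-1}v_*\ln_+^2(\epsilon^2B/\mu)+K\eta\ln^2B\right]
\]
for all $B\geq B_0(c,L,\eta)$. Smaller $B$ are covered because $\mathcal P(c,B)\subseteq\mathcal P(c,B_0)$.

Now let $\eta\to0$ slowly as $B\to\infty$. The first entry of the minimum in~\eqref{EQN:vstar} gives the first claim. Since $A\to\infty$, uniform integrability gives $\bbE[\zeta^2\ind(\zeta>A)]\to0$ uniformly, and the second entry gives the second claim.
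\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:main}]
An average of $\ceil{c^2}$ draws has its distribution in $\mathcal P(1,B)$. Applying Theorem~\ref{THM:upper} with $c=1$ gives the first part.

For the second part, let $q=(p+2)/2$ and $\theta=2^{-q-3}$. Define $B'$ by $B^p(B')^{q-p}=\theta^q$, so that $\ln B'=O(\ln B)$ with a constant depending on $p$. Let $X'$ be $X$ clipped to $[-B',B']$. Then $\bbE|X-X'|^q\leq\theta^q$. The variable $X''=2X'-1/2$ has mean in $[\mu,2\mu]$, and its distribution is in $\mathcal P(2c,3B')$. Now
\[
\mu=\tfrac12\bbE[X'']+\bbE[(X-X')_+]+\big(\tfrac14-\bbE[(X'-X)_+]\big).
\]
Estimate the three terms independently by the first part, by a sample average, and by Lemma~\ref{LEM:moment}. Each estimate is nonnegative, and each can be given variance at most $\epsilon^2\mu^2/3$ within the stated cost.
\end{proof}

\section{Lower bounds}\label{SEC:lower}

Run an $\epsilon$-nus on draws from a distribution $P$ with mean $\mu$, and let $\tilde W=W/f(\mu)$. All expectations in this section are under $P$.

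Following~\cite{jacobthiery}, replace each draw independently with probability $p$ by a fixed value $x$. Suppose the new distribution is also one on which the scheme must work, and call its mean $\mu'$. If none of the first $N$ draws is replaced, the output is still $W$. In any case the output is nonnegative. Hence $f(\mu')\geq\bbE[W(1-p)^N]$. With $\phi_N(p)=1-(1-p)^N$, this says
\begin{equation}\label{EQN:couple}
\bbE[\tilde W\phi_N(p)]\geq1-f(\mu')/f(\mu).
\end{equation}

First consider schemes that have no bound $c$. For $f(x)=1/x$, let $P$ be concentrated at 1, and take $x=B$ and $p=1/(B-1)$. For $f(x)=x$, let $P$ be concentrated at 2, and take $x=-B$ and $p=1/(B+2)$. In both cases the right side of~\eqref{EQN:couple} is $1/2$. Since $\phi_N(p)\leq\sqrt{Np}$ and $\bbE[\tilde W^2]\leq2$, Cauchy--Schwarz gives $\bbE[N]\geq1/(8p)\geq(B-1)/8$, as claimed in the introduction.

When $c$ is known, one value of $p$ gives much less. We add up~\eqref{EQN:couple} over all $p$ before using Cauchy--Schwarz.

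\begin{lemma}\label{LEM:integral}
For every integer $n\geq0$, $\int_0^1\phi_n(p)p^{-3/2}\,dp\leq2\sqrt{\pi n}$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. For $n\geq1$, integration by parts gives the value
\[
2\sqrt\pi\,\frac{\Gamma(n+1)}{\Gamma(n+1/2)}-2.
\]
The ratio is at most $\sqrt{n+1/2}$ by log-convexity of $\Gamma$, and $\sqrt{\pi(n+1/2)}\leq\sqrt{\pi n}+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:lower}]
Write $\alpha=\alpha(\mu)$ and $d=(c^2-c_X^2)^{1/2}$. We may assume $\alpha\neq0$ and $\bbE[N]\leq L^2c^2\epsilon^{-2}\ln^2B$, since otherwise there is nothing to prove. For $p\in(0,1]$ with
\[
(1+c)\mu/B\leq\sqrt p\leq1/(2c),
\]
let $d_p=(d-c^2\sqrt p)_+$ and $x=\mu(1-\operatorname{sgn}(\alpha)d_p/\sqrt p)$.

We check that the new distribution lies in $\mathcal P(c,B)$. First, $|x|\leq(1+c)\mu/\sqrt p\leq B$. Its mean is $\mu'=\mu(1-\operatorname{sgn}(\alpha)d_p\sqrt p)\geq\mu/2$. Since $d_p^2+2c^2d_p\sqrt p\leq d^2$, its variance is at most
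\[
\mu^2(c_X^2+d_p^2)\leq c^2\mu^2(1-2d_p\sqrt p)\leq c^2(\mu')^2.
\]
If $\alpha<0$, then $x>0$ and $\mu'\geq\mu$. This accounts for the last sentence of the theorem.

By Taylor's theorem, $1-f(\mu')/f(\mu)\geq|\alpha|d\sqrt p-K_0p$, for a constant $K_0\geq1+2c$ that depends only on $c$ and $L$. So~\eqref{EQN:couple} gives
\begin{equation}\label{EQN:onep}
\bbE[\tilde W\phi_N(p)]\geq|\alpha|d\sqrt p-K_0p.
\end{equation}
As $\phi_N(p)\leq Np$, it follows that
\[
\bbE\big[|\tilde W-1|\phi_N(p)\big]\geq|\alpha|d\sqrt p-(K_0+\bbE[N])p.
\]
Multiply by $p^{-3/2}$ and integrate over $(1+c)\mu/B\leq\sqrt p\leq1/(K_0+\bbE[N])$. By Lemma~\ref{LEM:integral} and Cauchy--Schwarz, the left side becomes at most $2\epsilon\sqrt{\pi\bbE[N]}$. Hence
\[
\epsilon\sqrt{\pi\bbE[N]}\geq|\alpha|d\ln\left(\frac{B}{(1+c)\mu(K_0+\bbE[N])}\right)-1.
\]
This also holds when the range of integration is empty, as the right side is then negative.

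By our assumption on $\bbE[N]$, the logarithm is at least $\ln(\epsilon^2B/\mu)-O(\ln\ln B)$. The left side is nonnegative, so
\[
\epsilon\sqrt{\pi\bbE[N]}\geq\big(|\alpha|d\ln_+(\epsilon^2B/\mu)-O(\ln\ln B)\big)_+.
\]
Squaring completes the proof.
\end{proof}

\section{Conclusion}

A known bound on the relative standard deviation, together with a crude bound on the range, is enough to remove the sign problem. A signed estimate can be made nonnegative, and an estimate of $\mu$ can be turned into one of $1/\mu$, with no bias. The optimal cost is asymptotically $\pi^{-1}c^2\epsilon^{-2}\ln^2B$ draws. This is polynomial in the problem size whenever $c$ and $\ln B$ are. It does not help in problems where cancellation makes $c$ itself exponentially large.

The construction was designed for the leading constant. Its error term decays slowly, and we have not tested it numerically. The guarantee also concerns only the \emph{expected} number of draws, and this cannot be changed. Taking $\sqrt p=(1+c)\mu/B$ in~\eqref{EQN:onep} gives, for large $B/\mu$,
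\[
\bbE[\tilde WN]\geq\frac{|\alpha(\mu)|(c^2-c_X^2)^{1/2}}{1+c}\cdot\frac B\mu-K_0.
\]
So in the worst case every $\epsilon$-nus for $x$ or $1/x$ has $\bbE[N^2]$ at least of order $B^2$. Likewise, one whose output is bounded by a constant multiple of $f(\mu)$ has $\bbE[N]$ at least of order $B$. The exponential saving depends on rare long runs that return large values.

\end{document}
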